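# For which supports does the local convex hull beat the union of balls?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the supports on which the local convex hull estimator attains a given rate. The risk is the expected measure of the symmetric difference, for the best deterministic radius and the worst density bounded below by a fixed constant on the compact support $S\subset\mathbb R^d$, $d\ge2$. Let $D(r)$ be the volume that the local convex hull of radius $r$ adds to $S$ itself. With no regularity assumption on $S$, and for $1<s<2$, the risk is $O(n^{-s/(s+d-1)})$ if and only if $D(r)=O(r^s)$. The estimator beats the Devroye–Wise estimator by a power of $n$ exactly when $D(r)=O(r^s)$ for some $s>1$. At $s=2$ the equivalence holds for Lipschitz domains and fails in general. The risk is never $o(n^{-2/(d+1)})$ when the interior of $S$ has a non-convex component.

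**Key Words:** convex hull, support estimation, maxiset, Macbeath region, convexity defect.

**AMS Classification:** 62G05, 62G20, 60D05, 52A22

## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a density with compact support $S\subset\mathbb R^d$, $d\ge2$. The simplest estimator of $S$ is the union $\hat S_r$ of the closed balls $\mathcal B(X_i,r)$ [DW80]. It overfills the support along the whole boundary. To reduce this effect, Aaron [Aar14], following an idea of Getz and Wilmers [GW04], studied the local convex hull
$$\hat H_r=H_r(\mathcal X_n),\qquad H_r(A)=\bigcup_{a\in A}\mathcal H(A\cap\mathcal B(a,r)),$$
where $\mathcal H$ denotes the convex hull (see also [AB16]).

For densities bounded below on $S$, the rates in [Aar14] are of two kinds. Under standardness and a condition on the Minkowski dimension of $\partial S$, they are no better than those of $\hat S_r$. When balls roll inside and outside $S$, the rate improves to $(\ln n/n)^{2/(d+1)}$. This raises a question: *on exactly which supports does replacing balls by convex hulls pay off, and by how much?*

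The fast rates that we know for non-convex supports come from sufficient smoothness conditions. The $r$-convex hull [RC07] has expected error $O(n^{-2/(d+1)})$ under the two-sided rolling condition [APR19]. For boundaries of Hölder regularity $s$, the minimax rate $n^{-s/(s+d-1)}$ is attained by estimators designed for these classes [KT93], [MT95]. For convex supports, Bárány and Larman [BL88] showed that the error of $\mathcal H(\mathcal X_n)$ has the order of the volume of the "wet part" of $S$. Extensions to other measures, such as [Paf26], still concern the global hull.

We look for a necessary and sufficient condition, in the spirit of the maxisets of [KP02]. Fix $0<f_0<1/|S|$, and let $\mathcal F$ be the set of all densities that vanish outside $S$ and are at least $f_0$ on $S$. Put
$$R_n(S,r)=\sup_{f\in\mathcal F}\mathbb E_f|\hat H_r\Delta S|,\qquad R_n(S)=\inf_{r>0}R_n(S,r).$$
Define $R_n^{DW}(S,r)$ and $R_n^{DW}(S)$ in the same way from $\hat S_r$. The answer is expressed through the *volume defect*
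$$D(r)=|H_r(S)\setminus S|.$$
It is an analogue in measure of the convexity defect of [ALS13], which is defined with the Hausdorff distance and was used for manifold estimation in [Div21].

We prove that, for every compact support,
$$R_n(S)=O\big((\ln n/n)^{s/d}\big)\iff D(r)=O(r^s)\qquad(0<s<1),$$
$$R_n(S)=O\big(n^{-s/(s+d-1)}\big)\iff D(r)=O(r^s)\qquad(1<s<2).$$
Clearly $D(r)$ bounds the overfilled volume $|\hat H_r\setminus S|$. The main point is that its values at all scales also control the *missed* volume $|S\setminus\hat H_r|$. No standardness, reach or parametrization of the boundary is needed, and $S$ may have empty interior.

Section 2 gives the upper bound for $s<1$, and Section 3 the upper bound for $1<s<2$. Section 4 proves the converses and compares the two estimators. Section 5 deals with $s=2$.

**Additional notations.**

We write $|A|$ for the Lebesgue measure, $\omega_d=|\mathcal B(0,1)|$, and $A^\varepsilon$ for the closed $\varepsilon$-neighborhood of $A$. By scaling we assume $S\subset\mathcal B(0,1)$. As $S$ is the support of a density, every ball centered in $S$ meets $S$ in positive measure. A convex body is a compact convex set with non-empty interior.

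Let $G_r(A)$ be the union of the convex hulls of the subsets of $A$ of diameter at most $r$. Then
$$G_r(A)\subset H_r(A)\subset A^r,\qquad x\in H_r(A)\Rightarrow x\in\mathcal H(A\cap\mathcal B(x,2r)).\tag{1}$$
For $a\geq 0$ and $\rho>0$ we put
$$L_a(\rho)=1+\sup_{\ell\ge\rho}\ell^{-a}D(\ell),\qquad\Lambda_a(\rho)=\rho^aL_a(\rho).$$
The function $L_a$ is finite and non-increasing. Since $D$ is bounded and $D(\ell)\le|S^\ell\setminus S|\to0$ as $\ell\to0$, we have $\Lambda_a(\rho)\to0$ as $\rho\to0$ when $a>0$.

We write $x\lesssim y$ for $x\le Cy$. In Sections 2 and 3 the constants depend only on $d$, $f_0$, the exponents, and the number $L$ in Theorems 1 and 2. Later they may also depend on $S$.

## 2 A universal bound

**Theorem 1.** *Let $0\le s<1$ and assume that $D(r)\le Lr^s$ for all $r>0$. Then, for $r\le1$,*
$$R_n(S,r)+R_n^{DW}(S,r)\lesssim r^s+e^{-cnr^d}.$$
*In particular $R_n(S)$ and $R_n^{DW}(S)$ are $O((\ln n/n)^{s/d})$.*

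The proof uses three lemmas that are needed again later.

**Definition 1.** For a compact set $A$, let
$$N_A(x,\rho)=\{z:\|z\|\le\rho,\ x+z\in A,\ x-z\in A\},\qquad u_A(x,\rho)=|N_A(x,\rho)|.$$
The *local wet part* of $A$ is $W_A(\rho,t)=\{x\in A:u_A(x,\rho)\le t\}$.

For convex $A$, the set $x+N_A(x,\rho)$ is a Macbeath region [Mac52] truncated at radius $\rho$. The first lemma is the usual link between such regions and random hulls (compare [BL88]).

**Lemma 1.** *If the density is at least $\phi$ on $A$, then*
$$\mathbb P\big(x\notin\mathcal H(\mathcal X_n\cap\mathcal B(x,\rho))\big)\lesssim\exp(-n\phi\,u_A(x,\rho)/4).$$

*Proof.* The law of $X_i$ is a mixture that gives weight $p=\phi\,u_A(x,\rho)$ to the uniform law on $x+N_A(x,\rho)$, which is symmetric about $x$. By Wendel's theorem [Wen62], the hull of $k\geq1$ points from this component misses $x$ with probability $2^{1-k}\sum_{i<d}\binom{k-1}{i}\lesssim(3/4)^k$. Averaging $(3/4)^k$ over the binomial law of $k$ gives $(1-p/4)^n$. □

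Since $\mathcal H(\mathcal X_n\cap\mathcal B(x,r/2))\subset\hat H_r\subset H_r(S)$, we obtain, for all $f\in\mathcal F$,
$$|\hat H_r\setminus S|\le D(r),\qquad\mathbb E|S\setminus\hat H_r|\lesssim\int_S\exp\big(-nf_0u_S(x,r/2)/4\big)\,dx.\tag{2}$$

**Lemma 2.** *If $u_S(x,\rho)\le\omega_d\rho^d/2$, then $|\mathcal B(x,\rho)\setminus S|\ge\omega_d\rho^d/4$. Consequently $|W_S(\rho,\omega_d\rho^d/2)|\le4|S^\rho\setminus S|$.*

*Proof.* We have $u_S(x,\rho)\ge\omega_d\rho^d-2|\mathcal B(x,\rho)\setminus S|$ and $\int_S|\mathcal B(x,\rho)\setminus S|\,dx\le\omega_d\rho^d|S^\rho\setminus S|$. □

**Lemma 3.** *For $a\in[0,2)$, $a\ne1$, and $\rho\le1$, we have $|S^\rho\setminus S|\lesssim L_a(\rho)\rho^{\min(a,1)}$.*

*Proof.* For $0\le k\le d$ put $T_k(\ell)=G_\ell(S)+[-\rho,\rho]^k\times\{0\}^{d-k}$ and $F_k(\ell)=|T_k(\ell)\setminus S|$. We show by induction on $k$ that
$$F_k(\ell)\lesssim L_a(\rho)(\ell^a+\rho)\quad\text{for all }\ell\ge\rho.$$
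This suffices because $S^\rho\subset T_d(\rho)$. The case $k=0$ follows from (1).

Let $\kappa=3+2\sqrt d$ and $g\ge\ell$. Two points of $T_k(\ell)$ at distance at most $g$ come from two subsets of $S$ whose union has diameter at most $2\ell+g+2\sqrt d\rho\le\kappa g$. So the segment joining them lies in $T_k(\kappa g)$.

On a line parallel to the $(k+1)$-th axis, call *gaps* the bounded components of the complement of $T_k(\ell)$. We have just seen that the gaps of length at most $g$ lie in $T_k(\kappa g)\setminus S$. Passing to $T_{k+1}(\ell)$ adds a length at most $2\rho$ in each gap, and $2\rho$ at the two ends together. We sort the gaps by length and integrate over the lines:
$$F_{k+1}(\ell)\le F_k(\ell)+C\rho+F_k(\kappa\ell)+\sum_{j\ge0,\ 2^j\ell\le C}\frac{2\rho}{2^j\ell}F_k(\kappa2^{j+1}\ell).$$
By the induction hypothesis, the sum is $\lesssim L_a(\rho)\rho$ if $a>1$. If $a<1$, it is $\lesssim L_a(\rho)(\rho\ell^{a-1}+\rho)\le L_a(\rho)(\ell^a+\rho)$. □

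*Proof of Theorem 1.* We have $\hat H_r\subset\hat S_r\subset S^r$. By (2) and Lemma 2, both risks are $\lesssim|S^r\setminus S|+e^{-cnr^d}$. Lemma 3 gives the bound. For the rate, take $r=C(\ln n/n)^{1/d}$ with $C$ large. □

## 3 Convergence rates

### 3.1 The shape condition

**Theorem 2.** *Let $1<s<2$ and assume that $D(r)\le Lr^s$ for all $r>0$. Then, for $r\le1$,*
$$R_n(S,r)\lesssim r^s+\frac1{nr^{d-1}}+e^{-cnr^d}.$$
*In particular $r=n^{-1/(s+d-1)}$ gives $R_n(S,r)\lesssim n^{-s/(s+d-1)}$.*

**Remarks.**

1. The condition holds for the region under the graph of a positive $\mathcal C^{1,s-1}$ function on a cube, since local hulls rise at most $Cr^s$ above the graph. The minimax rate for these sets is $n^{-s/(s+d-1)}$ [KT93]. Our constants are uniform in $S$, so $\hat H_r$ has the minimax rate on the whole class $\{D(r)\le Lr^s\}$, for $L$ large and $f_0$ small.

2. This class is much larger than the Hölder class. The defect of an intersection is at most the sum of the defects. The complement of an open ball of radius $\varrho$ has defect $\lesssim\min(\varrho^d,r^2\varrho^{d-2})\le r^s\varrho^{d-s}$. Remove from $\mathcal B(0,1)$ open balls with dense centers and with $\sum_i\varrho_i^{d-s}$ small, and let $S$ be the support of the uniform law on what remains. Theorem 2 applies, although $\partial S=S$ has positive measure.

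We prove Theorem 2 by induction on scales. In each small cube we compare $S$ with a convex body, and we show that the local wet part of a convex body shrinks quickly from one scale to the next. Measuring a set through convex hulls at all scales is reminiscent of [Jon90].

### 3.2 Some results about convex bodies

Let $K$ be a convex body, and write $N(x)=N_K(x,\rho)$ and $u(x)=|N(x)|$ for $x\in K$. The set $N(x)$ is convex and symmetric, and $u$ is continuous. The classical property of Macbeath regions [ELR70] survives the truncation:
$$y\in x+\tfrac12N(x)\ \Longrightarrow\ \tfrac12N(x)\subset N(y)\subset2N(x).\tag{3}$$
Indeed, let $y=x+w$. If $z\in\frac12N(x)$, then $w\pm z\in N(x)$, so $y\pm z\in K$. If $z\in N(y)$, then $x\pm z/2$ is the midpoint of $y\pm z$ and $x-w$, so it lies in $K$.

**Lemma 4.** *Let $E\subset K$ be compact. Then $u_E(x,\rho)\ge2^{-d-1}u_K(x,\rho)$ for all $x\in K$ outside a set of measure at most $4^{d+1}|K\setminus E|$.*

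*Proof.* For $x$ in the interior of $K$, put $\psi(x)=|(x+\frac12N(x))\setminus E|/u(x)$. Then $u_E(x,\rho)\ge(2^{-d}-2\psi(x))u(x)$, so the exceptional points satisfy $\psi(x)>2^{-d-2}$.

By (3), $y\in x+\frac12N(x)$ implies $x\in y+N(y)$ and $u(x)\ge2^{-d}u(y)$. Fubini's theorem gives $\int_K\psi\le2^d|K\setminus E|$, and Markov's inequality concludes. □

The next lemma is a local form of the economic cap covering of [BL88].

**Lemma 5.** *Let $Q$ be a closed cube of diameter $\rho$, and assume that $|K\cap Q|>4^d\tau>0$. There are finitely many points $y_i\in K\cap Q$, with $N_i=N(y_i)$ of measure $\tau$, such that:*

*i) the sets $y_i+\frac12N_i$ are disjoint and contained in $W_K(\rho,2^d\tau)\cap Q^\rho$;*

*ii) the convex bodies $P_i=K\cap(y_i+7N_i)$ cover $W_K(\rho,\tau)\cap Q$.*

*Proof.* The change of variables $(y,z)\mapsto(y+z,y-z)$ gives $\int_{K\cap Q}u\ge2^{-d}|K\cap Q|^2$. So some $o\in K\cap Q$ satisfies $u(o)>2^d\tau$.

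Let $x\in W_K(\rho,\tau)\cap Q$. Since $N(\frac{x+o}2)\supset\frac12N(o)$, there is a point $y\in[x,\frac{x+o}2]$ with $u(y)=\tau$. Then $2y-x\in[x,o]$, so $x\in y+N(y)$.

Choose a maximal family of points $y_i\in K\cap Q$ with $u(y_i)=\tau$ and disjoint sets $y_i+\frac12N_i$. Point i) follows from (3). By maximality, $y+\frac12N(y)$ meets some $y_i+\frac12N_i$ at a point $p$. By (3), $N(y)\subset2N(p)\subset4N_i$. Hence $x\in p+\frac32N(y)\subset y_i+7N_i$. □

**Lemma 6.** *Let $P$ be a convex body with $\mathcal B(0,1)\subset P\subset\mathcal B(0,7\sqrt d)$, and let $0<h\le1/4$. For all $x\in P$ outside a set of measure $\lesssim h$, there is a unit vector $\nu$ such that*
$$\|z\|\le\sqrt h\ \text{ and }\ |\langle z,\nu\rangle|\le h\ \Longrightarrow\ x+z\in P.$$

See the appendix for the proof. We come to the key estimate.

**Lemma 7.** *Let $1<s<2$ and $\varepsilon>0$. There is $M=M(d,s,\varepsilon)\ge2$ such that, for every closed cube $Q$ of diameter $\rho$, every convex body $K\subset Q^{2\rho}$ and every $t>0$,*
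$$\big|W_K(\rho/M,\,2^{d+1}M^{1-d-s}t)\cap Q\big|\le\varepsilon M^{-s}|W_K(\rho,t)\cap Q^\rho|+CM^{d-1}t.$$

*Proof.* By scaling, let $\rho=1$. The constants below do not depend on $M$. Put $\tau=2^{-d}t$, $t'=2^{d+1}M^{1-d-s}t$ and $W'=W_K(1/M,t')\cap Q$.

Since $N_K(x,1/M)\supset M^{-1}N_K(x,1)$ and $s>1$, we have $W'\subset W_K(1,\tau)$ for $M$ large. If $|K\cap Q|\le4^d\tau$, there is nothing to prove. Otherwise the cells $P_i$ of Lemma 5 cover $W'$, and
$$|P_i|\le14^d|\tfrac12N_i|,\qquad\sum_i|P_i|\le14^d|W_K(1,t)\cap Q^1|.\tag{4}$$
By John's theorem there are centered ellipsoids with $E_i\subset N_i\subset\sqrt dE_i$. Let $1\ge b_1\ge\dots\ge b_d$ be the semi-axes of $E_i$. We call the cell *wide* if $b_{d-1}>1/M$, and *narrow* otherwise.

*First case: wide cells.* Here $b_d\lesssim M^{d-1}t$. For $p\in y_i+\frac12N_i$, the set $N(p)$ is contained in $2\sqrt dE_i$ and contains a ball of radius $\min(1,\operatorname{dist}(p,\partial K))$. As $K$ has diameter at most $5$, it follows that $\operatorname{dist}(p,\partial K)\lesssim M^{d-1}t$.

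The surface area of $K$ is bounded by a constant, so the points of $K$ this close to $\partial K$ have measure $\lesssim M^{d-1}t$. By disjointness and (4), the wide cells have total measure $\lesssim M^{d-1}t$.

*Second case: narrow cells.* Since $s<2$, we can fix $\sigma$ with $s<\sigma<2(s+1)/3$. Put $h=M^{-\sigma}$. As $1<\sigma<2$, we have $h\le1/M\le\sqrt h$.

Let $T$ be a linear map sending $E_i$ to $\mathcal B(0,1)$. The ellipsoid $\mathcal E=T\mathcal B(0,1/M)$ has semi-axes $1/(Mb_j)$. It therefore contains $\mathcal B(0,1/M)$ and a centered two-dimensional unit disc.

Apply Lemma 6 to $P=T(P_i-y_i)$. Let $x\in P_i$ be such that $T(x-y_i)$ is not exceptional, and let $\nu$ be the associated vector. The disc contains a unit vector $e\perp\nu$. The symmetric convex set
$$Z=\{z\in\mathcal E:\|z\|\le\sqrt h,\ |\langle z,\nu\rangle|\le h\}$$
contains $\pm\sqrt h\,e$, $\pm h\nu$ and the ball of radius $1/M$ of $\{e,\nu\}^\perp$. So $|Z|\gtrsim h^{3/2}M^{2-d}$. Since $T^{-1}Z\subset N_K(x,1/M)$,
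$$u_K(x,1/M)\gtrsim M^{2-d-3\sigma/2}\,t.$$
For $M$ large this exceeds $t'$, because $2-3\sigma/2>1-s$. Thus $x\notin W'$, and $|W'\cap P_i|\lesssim M^{-\sigma}|P_i|$.

We sum over the narrow cells with (4). As $\sigma>s$, the lemma follows for $M$ large. □

### 3.3 Proof of Theorem 2

Tile $\mathbb R^d$ by closed cubes $Q$ of diameter $\rho$, and put $K_Q=\mathcal H(S\cap Q^{2\rho})$. We discard the cubes with $|K_Q|=0$, which only affects null sets below. The sets $Q^{2\rho}$ have diameter $5\rho$, and their overlap is bounded by some $C_1=C_1(d)$. Hence
$$\sum_Q|K_Q\setminus S|\le C_1D(5\rho).\tag{5}$$
For $x\in Q^\rho$ we have $u_S(x,\rho)\le u_{K_Q}(x,\rho)$. Therefore
$$\sum_Q|W_{K_Q}(\rho,t)\cap Q^\rho|\le C_1|W_S(\rho,t)|+C_1D(5\rho).\tag{6}$$
Let $c_0=\min(1,\omega_d/2)$.

**Lemma 8.** *If $1<s<2$ and $\rho^s\le h\le c_0\rho$, then $|W_S(\rho,h\rho^{d-1})|\lesssim L_s(\rho)h$.*

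*Proof.* The hypothesis forces $\rho\le1$. Put $q(\rho,h)=|W_S(\rho,h\rho^{d-1})|/h$ and $t=h\rho^{d-1}$. Fix $M$ by Lemma 7 with $\varepsilon=1/(2C_1)$. The wet part attached to the pair $(\rho/M,h/M^s)$ is $W'=W_S(\rho/M,M^{1-d-s}t)$.

If $Q$ meets $W'$, Lemma 2 gives $|Q^\rho\cap S^\rho\setminus S|\gtrsim\rho^d$. By Lemma 3, there are $\lesssim L_s(\rho)\rho^{1-d}$ such cubes. In each of them, we apply Lemma 4 at radius $\rho/M$ with $E=S\cap K_Q$, and then Lemma 7:
$$|W'\cap Q|\le C|K_Q\setminus S|+\varepsilon M^{-s}|W_{K_Q}(\rho,t)\cap Q^\rho|+Ct.$$
We sum using (5), (6) and $D(5\rho)\lesssim L_s(\rho)\rho^s\le L_s(\rho)h$. This gives
$$q(\rho/M,h/M^s)\le\tfrac12q(\rho,h)+CL_s(\rho).\tag{7}$$

Now put $(\rho_j,h_j)=(M^j\rho,M^{js}h)$, and let $J$ be the last index with $h_J\le c_0\rho_J$. All the pairs with $j\le J$ satisfy the hypothesis of the lemma, and $h_J\gtrsim\rho_J$. Lemmas 2 and 3 give $q(\rho_J,h_J)\lesssim L_s(\rho)$. Iterating (7) from $j=J$ down to $j=0$ yields $q(\rho,h)\lesssim L_s(\rho)$. □

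To finish, let $\rho=r/2$. We may assume $\rho^s\le c_0\rho$, as otherwise the theorem is trivial. By Lemma 8 and monotonicity in $t$,
$$|W_S(\rho,t)|\lesssim\rho^s+t\rho^{1-d}\qquad(0<t\le c_0\rho^d).$$
With $m=nf_0/4$, the integral in (2) equals
$$\int_0^\infty me^{-mt}|W_S(\rho,t)|\,dt\lesssim\rho^s+\frac{\rho^{1-d}}m+e^{-mc_0\rho^d}.\tag{8}$$
This proves Theorem 2. □

## 4 Necessity of the shape condition

Let $\rho_n(s)=(\ln n/n)^{1/d}$ for $s\le1$, and $\rho_n(s)=n^{-1/(s+d-1)}$ for $s>1$.

**Theorem 3.** *Let $S$ be any compact support and $0<s\le2$. If $R_n(S)=O(\rho_n(s)^s)$, then $D(r)=O(r^s)$. If $R_n(S)=o(n^{-2/(d+1)})$, then $D(r)=o(r^2)$.*

Together with Theorems 1 and 2, this gives the two equivalences of the introduction. It also answers the question in the title.

**Corollary 1.** *There is $\varepsilon>0$ such that $R_n(S)=O(n^{-\varepsilon}R_n^{DW}(S))$ if and only if $D(r)=O(r^s)$ for some $s>1$.*

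The proof has two parts. We show that a sample of moderate size can reveal the defect, and that a small risk forces a large radius.

### 4.1 Finite sets that reveal the defect

**Lemma 9.** *Let $n>d$, and let $Y\subset S$ have at most $\kappa n$ points. Then $R_n(S,r)\ge c\,|G_{r/2}(Y)\setminus S|$, where $c>0$ depends only on $\kappa$, $d$ and $f_0|S|$.*

*Proof.* Start from $f_0\mathbf 1_S$, and share the remaining mass $1-f_0|S|$ equally among the uniform laws on the sets $S\cap\mathcal B(y,\delta)$, $y\in Y$. This defines a density in $\mathcal F$.

Almost every $x\in G_{r/2}(Y)$ is interior to a simplex with vertices in $Y$ and diameter at most $r/2$. For small $\delta$, we have $x\in\hat H_r$ as soon as each of the $d+1$ corresponding balls contains an observation. Each ball has mass at least $(1-f_0|S|)/(\kappa n)$. Splitting the sample into $d+1$ blocks shows that this event has probability at least $c$. Let $\delta\to0$ and apply Fatou's lemma. □

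**Lemma 10.** *Let $a\in(0,2)$, $a\ne1$. Put $t=c_0\rho^d$ if $a<1$, and $t=\rho^{a+d-1}$ if $a>1$. For small $\rho$, there is a set $Y\subset S$ with $\lesssim1/t$ points such that*
$$D(\rho)\le2|G_{5\rho}(Y)\setminus S|+C\Lambda_a(\rho)^{1+1/d}.$$

*Proof.* Write $\Lambda=\Lambda_a(\rho)<1$ and $\tau=2^{-d}t$. We use the bodies $K_Q$ of Section 3.3. By (1), $H_\rho(S)\cap Q\subset K_Q$. We choose points in each $K_Q$ in two ways.

*Wet points.* We have $|W_S(\rho,t)|\lesssim\Lambda$, by Lemmas 2 and 3 if $a<1$ and by Lemma 8 if $a>1$. So the sum in (6) is $\lesssim\Lambda$.

If $Q$ meets $W_{K_Q}(\rho,\tau)$ at $x$, then $u_S(x,\rho)\le\tau$ and $\mathcal B(x,\rho)\subset S^{4\rho}$. By Lemmas 2 and 3, the number of such cubes is $\lesssim L_a(\rho)\rho^{\min(a,1)-d}\lesssim\Lambda/t$.

In each of these cubes, cover $W_{K_Q}(\rho,\tau)\cap Q$ by the cells of Lemma 5, or by the single cell $K_Q\cap Q$ if $|K_Q\cap Q|\le4^d\tau$. Null cells are ignored. By Lemma 5 i) and the two counts above, this uses $\lesssim\Lambda/t$ convex cells in all, each of measure $\lesssim t$.

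Map each cell affinely onto a body $P$ with $\mathcal B(0,1)\subset P\subset\mathcal B(0,d)$, and choose a $\delta$-net of $P$ with $\delta=\Lambda^{1/d}$ and $\lesssim1/\Lambda$ points. Comparing support functions shows that the hull of the net contains $(1-\delta)P$. Back in the original coordinates, we have chosen $\lesssim1/t$ points. The parts of the cells not covered by the hulls of their nets have total measure $\lesssim\Lambda^{1+1/d}$.

*Other points.* Draw $\lceil C|K_Q|/\tau\rceil$ uniform points in $K_Q$. By Lemma 1, for $C$ large, each $x$ with $u_{K_Q}(x,\rho)>\tau$ lies in their hull with probability at least $1/2$. Fix a realization whose hull covers at least half the measure of
$$\{x\in(K_Q\cap Q)\setminus S:\ u_{K_Q}(x,\rho)>\tau\}.$$
Over all cubes, this uses $\lesssim\rho^{-d}+1/t\lesssim1/t$ points.

By Carathéodory's theorem, each point chosen in $K_Q$ is a convex combination of $d+1$ points of $S\cap Q^{2\rho}$. Let $Y$ be the set of all these points of $S$. The hull of the points chosen in $K_Q$ lies in $G_{5\rho}(Y)$. Summing the resulting bounds on $|(K_Q\cap Q)\setminus S|$ proves the lemma. □

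### 4.2 The radius cannot be small

**Lemma 11.** *Assume that $|S^\rho\setminus S|=O(\rho)$. Then $R_n(S,r)\gtrsim1/(nr^{d-1})$ for $n^{-1/d}\le r\le1$.*

*Proof.* We use a local two-point argument, comparing the uniform laws on $S$ and on $S+z$. Put $\Delta_z=S\Delta(S+z)$, for $0<\|z\|\le r$.

Choose an integer $k$ with $2<k\|z\|\le3$. Then $2|S|=|\Delta_{kz}|\le k|\Delta_z|$. So $|\Delta_z|\ge c_1\|z\|$ with $c_1=2|S|/3$.

The hypothesis gives $|\Delta_z|\lesssim\|z\|$, so $S$ has finite perimeter. Let $\mu$ be its perimeter measure. We use two standard facts [AFP00, Chapter 3]. First, for every Borel set $F$,
$$|\Delta_z\cap F|\le\|z\|\,\mu(\{y:\operatorname{dist}(y,F)<2r\}).\tag{9}$$
Second, by De Giorgi's theorem, $\mu^*(y)=\sup_{\ell>0}\ell^{1-d}\mu(\mathcal B(y,\ell))$ is finite for $\mu$-almost every $y$.

Fix $\kappa$ with $\mu(\mu^*>6^{1-d}\kappa)\le c_1/2$, and put $F=\{x:\mu(\mathcal B(x,4r))>\kappa r^{d-1}\}$. Every point within $2r$ of $F$ has $\mu^*>6^{1-d}\kappa$. So (9) gives $|\Delta_z\setminus F|\ge c_1\|z\|/2$.

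Let $p(x)=\mathbb P(x\in\hat H_r)$ under the uniform law on $S$. Under the uniform law on $S+z$, the same event has probability $p(x-z)$. This event depends only on the observations in $\mathcal B(x,2r)$. By coupling and (9), for $x\notin F$,
$$|p(x)-p(x-z)|\le\frac{n|\Delta_z\cap\mathcal B(x,2r)|}{|S|}\le\frac{\kappa nr^{d-1}\|z\|}{|S|}.$$
Take $\|z\|=c/(nr^{d-1})$ with $c=\min(1,|S|/(2\kappa))$. Then $\|z\|\le r$, and the right-hand side is at most $1/2$. Hence, for $x\in\Delta_z\setminus F$,
$$|\mathbf 1_S-p|(x)+|\mathbf 1_S-p|(x-z)\ge1/2.$$
It follows that $\mathbb E|\hat H_r\Delta S|=\int|\mathbf 1_S-p|\ge c_1\|z\|/8$. □

### 4.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $\epsilon_n=R_n(S)+e^{-n}$, and choose $r_n$ with $R_n(S,r_n)\le\epsilon_n$.

*Step 1.* Suppose that, for some $\sigma\in(0,2]$, we have $\epsilon_n=O(\rho_n(\sigma)^\sigma)$ and $r_n\ge c\rho_n(\sigma)$ for large $n$. For small $\rho$, let $n(\rho)$ be the largest $n$ with $c\rho_n(\sigma)\ge10\rho$, so that $\rho_{n(\rho)}(\sigma)\asymp\rho$. We claim that
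$$D(\rho)\lesssim\epsilon_{n(\rho)}+\rho^{a(1+1/d)}\qquad\text{for each }a\in(0,\sigma),\ a\ne1.\tag{10}$$

The set $Y$ of Lemma 10 has $\lesssim n(\rho)$ points. So Lemmas 9 and 10 give
$$D(\rho)\le C\epsilon_{n(\rho)}+C\Lambda_a(\rho)^{1+1/d}.\tag{11}$$
Choose $\rho_0$ such that (11) holds and $C\Lambda_a^{1/d}\le1/2$ on $(0,\rho_0]$. Since $\epsilon_{n(\ell)}\lesssim\ell^a$, for $\rho\le\ell\le\rho_0$ we get
$$\ell^{-a}D(\ell)\le C'+L_a(\ell)/2\le C'+L_a(\rho)/2.$$
Thus $L_a(\rho)\le L_a(\rho_0)+C'+L_a(\rho)/2$, and $L_a$ is bounded. Now (11) gives (10).

*Step 2.* Under the uniform law, a given point lies outside $\hat S_r\supset\hat H_r$ with probability at least $(1-\omega_dr^d/|S|)_+^n$. Since $\epsilon_n$ is bounded by a negative power of $n$, this forces $r_n\gtrsim(\ln n/n)^{1/d}$. If $s\le1$, we apply (10) with $\sigma=s$ and $a$ close to $s$, and obtain $D(\rho)=O(\rho^s)$.

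*Step 3.* Let $s>1$, and put $\gamma=s/(s+d-1)>1/d$. By Step 2 we may apply (10) with $\sigma=1$. Here $\epsilon_{n(\rho)}\lesssim\rho^{\gamma d}$, so taking $a$ close to $1$ gives $D(\rho)=O(\rho^b)$ for some $b>1$. By Lemma 3, $|S^\rho\setminus S|=O(\rho)$.

Lemma 11 now shows that either $r_n>1$ or $\epsilon_n\gtrsim1/(nr_n^{d-1})$. In both cases $r_n\gtrsim\rho_n(s)$. We apply (10) again, with $\sigma=s$ and $a$ close to $s$:
$$D(\rho)\lesssim\epsilon_{n(\rho)}+o(\rho^s).$$
Both assertions follow. □

*Proof of Corollary 1.* We first check that $R_n^{DW}(S)\gtrsim n^{-1/d}$. Put $\rho=n^{-1/d}$. If $r\le\rho$, the risk is bounded below by a constant, as in Step 2.

If $r>\rho$, take a $\rho/4$-net $Y$ of $S$ with $\lesssim n$ points, and the density from the proof of Lemma 9 with $\delta=\rho/4$. Each point of $S^{\rho/2}$ lies in $\hat S_r$ with probability at least $c$. The Brunn–Minkowski inequality gives $|S^{\rho/2}\setminus S|\gtrsim\rho$, which proves the lower bound. With Theorem 2, this proves the "if" part.

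Conversely, let $s^*=\sup\{s\ge0:D(r)=O(r^s)\}$. Suppose that $s^*\le1$ and $R_n(S)=O(n^{-\varepsilon}R_n^{DW}(S))$. Theorem 1 gives $R_n(S)=O(n^{-s^*/d-\varepsilon/2})$. This is $O(\rho_n(s)^s)$ for some $s>s^*$, which contradicts Theorem 3. □

## 5 The limit case $s=2$

**Theorem 4.**

*i) If $S$ is the closure of a bounded Lipschitz domain, then $R_n(S)=O(n^{-2/(d+1)})$ if and only if $D(r)=O(r^2)$.*

*ii) For every $0<\beta<\frac{d-1}{d+1}$, there is a compact support with $D(r)=O(r^2)$ and $R_n(S)\gtrsim n^{-2/(d+1)}(\ln n)^\beta$.*

*iii) If some connected component of the interior of $S$ is not convex, then $R_n(S)$ is not $o(n^{-2/(d+1)})$.*

Point i) covers the supports with balls rolling inside and outside, by [Aar14, Lemma 9]. It also covers Lipschitz polyhedra, whose defect lies within $O(r)$ of the faces of dimension $d-2$.

### 5.1 Lipschitz domains

Necessity in i) is Theorem 3. For sufficiency, we show that for small $\rho$ and a small constant $c$,
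$$|W_S(\rho,t)|\lesssim D(\rho)+\rho^2+t\rho^{1-d}\qquad(t\le c\rho^d).\tag{12}$$
The computation (8), with $r=n^{-1/(d+1)}$, then concludes.

This wet part lies within $\rho$ of $\partial S$. So it is enough to work in the inner part of one of finitely many charts, in which $S=\{(y,v):v\le g(y)\}$ and $g$ is $\kappa$-Lipschitz. Put $\eta=\rho/(4\kappa+4)$ and
$$\delta(y,z)=2g(y)-g(y+z)-g(y-z).$$
Let $b(y)$ be the mean of $\delta(y,z)$ over $\|z\|\le\eta$. Note that $|b|\le\rho/2$.

Let $x=(y,g(y)-a)$ with $a\ge0$, and put $a'=\min(a,\rho/2)$. If $\|z\|\le\eta$ and
$$g(y)-g(y-z)-a'\le v\le g(y+z)-g(y)+a',$$
then $(z,v)\in N_S(x,\rho)$. Therefore $u_S(x,\rho)\ge\omega_{d-1}\eta^{d-1}(2a'-b(y))$. For $c$ small, $x\in W_S(\rho,t)$ thus implies $a<\rho/2$ and $2a\le b_+(y)+Ct\rho^{1-d}$.

Let $0\le\varphi\le1$ be a smooth cutoff, supported in the base of the chart and equal to $1$ on the base of its inner part. Moving the second difference onto $\varphi$ gives $|\int\varphi b|\lesssim\rho^2$.

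If $\delta(y,z)<0$, consider the triangle whose vertices are the points of the graph above $y$ and $y\pm z$. It lies in $H_\rho(S)$, and it contains the vertical segment of length $|\delta(y,z)|/2$ above $(y,g(y))$. Integrating in $y$ and then averaging in $z$ gives $\int\varphi b_-\le2D(\rho)$. Hence $\int\varphi b_+\lesssim\rho^2+D(\rho)$, which proves (12). □

### 5.2 A counterexample

Define $p>1$ by $\beta=1-2p/(d+1)$. For $j\ge j_0$, with $j_0$ large, put
$$\lambda_j=j^{-p},\qquad\ell_j=2^{-j},\qquad w_j=\ell_j^2/\lambda_j.$$
Starting from $0$, lay out intervals $J_j$ of length $\lambda_j$, each followed by a gap of length $\lambda_j$. Consider the points of the lattice $4\ell_j\mathbb Z^{d-1}\times\{0\}$ in $J_j\times[0,1/d]^{d-2}\times\{0\}$. At each of them, center an ellipsoid with horizontal semi-axes $\ell_j$ and vertical semi-axis $w_j$. Let $S$ be the closure of the union of all these ellipsoids.

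Generation $j$ has $\asymp\lambda_j\ell_j^{1-d}$ ellipsoids, of volume $V_j\asymp\ell_j^{d+1}/\lambda_j$. Each is at distance at least $2\ell_j$ from the rest of $S$. The whole generation is at distance at least $\lambda_j/2$ from the other generations.

*The defect.* Generations with $\ell_j\ge r$ contribute nothing to $D(r)$. A generation with $\ell_j<r<\lambda_j/2$ contributes at most the volume of its hull, which is $\lesssim\lambda_jw_j=\ell_j^2$. The remaining generations lie in a slab of thickness $\lesssim r^2$, since $w_j\lesssim\lambda_j^2$. So $D(r)=O(r^2)$.

*Large radii.* Let $r^*=n^{-1/(2d+2)}$, and suppose $r>r^*$. Choose $j$ with $\ell_j\le r^*/(8\sqrt d)<2\ell_j$. Let $Y$ consist of the top and bottom points of the ellipsoids of generation $j$. It has $\lesssim n$ points.

The set $G_{r/2}(Y)$ contains the boxes of height $2w_j$ over the lattice cells, and $S$ fills at most half of each box. Lemma 9 gives
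$$R_n(S,r)\gtrsim\lambda_jw_j\asymp n^{-1/(d+1)},$$
which is more than we need.

*Small radii.* Suppose $r\le r^*$, and take the uniform density. In an ellipsoid with $\ell_j\ge r^*$, the estimator is contained in the hull of the observations in that ellipsoid, and $nV_j\gtrsim1$. The hull of $k$ uniform points in an ellipsoid misses on average a fraction $\gtrsim(k+1)^{-2/(d+1)}$ of its volume [BL88]. By Jensen's inequality,
$$R_n(S,r)\gtrsim\sum_{\ell_j\ge r^*}\lambda_j\ell_j^{1-d}\,V_j\,(nV_j)^{-\frac2{d+1}}\asymp n^{-\frac2{d+1}}\sum_{\ell_j\ge r^*}\lambda_j^{\frac2{d+1}}\asymp n^{-\frac2{d+1}}(\ln n)^\beta.$$
This proves ii). □

### 5.3 Saturation

By Theorem 3, point iii) follows once we show that $D(r)\gtrsim r^2$ for small $r$.

Let $U$ be a non-convex component of the interior of $S$. As $U$ is polygonally connected, there is a triangle with two sides in $U$ whose third side, the *base*, is not contained in $U$. The base then meets $\partial S$. After a small translation, the two sides still lie in $U$, and the relative interior of the triangle meets $S^c$.

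So there is $\kappa>0$ with the following property. Every translate $T$ of this triangle by a vector of length at most $\kappa$ orthogonal to its plane has two sides in $S$, and contains a disc of radius $\kappa$ that misses $S$ and is at distance at least $\kappa$ from the base line. By Fubini's theorem, it suffices to show that $E=(T\cap H_r(S))\setminus S$ has area $\gtrsim r^2$, uniformly in $T$.

We work in the plane of $T$ and put $V=T\setminus H_r(S)$. If $V$ misses the disc, then $E$ contains the disc and we are done. Otherwise, for each unit vector $\nu$, choose a maximizer $b(\nu)$ of $\langle\nu,\cdot\rangle$ on $\overline V$. For $\nu$ in an arc $I$ of fixed length around the inner normal of the base, $b(\nu)$ is at distance at least $\kappa/2$ from the base line.

A point $x\in V$ is not in $\mathcal H(S\cap\mathcal B(x,r/2))$. So it is the center of a closed half-disc of radius $r/2$ that misses $S$. If $x$ is farther than $r/2$ from the base line, this half-disc avoids $\partial T$, and hence lies in $T$. Passing to the limit, each $b(\nu)$ with $\nu\in I$ is the center of an open half-disc of radius $r/2$ contained in $T\setminus S=V\cup E$.

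Let $\nu,\nu'\in I$ make an angle $\theta$, and suppose that $b=b(\nu)$ and $b'=b(\nu')$ are within $r/4$ of each other. The set
$$Z=\{b'-b+v:\ \|v\|<r/4,\ \langle v,\nu\rangle<0<\langle v,\nu'\rangle\}$$
has area $\theta r^2/32$. For $z\in Z$ we have $\langle z,\nu\rangle<0$, so $Z$ and $-Z$ are disjoint. By the maximality of $b$ and $b'$, neither $b-z$ nor $b+z$ lies in $V$. For almost every $z\in Z$, one of these two points lies in the half-disc centered at $b$. Hence $E\cap\mathcal B(b,r/2)$ has area at least $\theta r^2/32$.

Finally, tile the plane by squares $Q$ of diameter $r/4$. Let $\theta_Q$ be the angular diameter of $\{\nu\in I:b(\nu)\in Q\}$. Then $\sum_Q\theta_Q$ is at least the length of $I$, and $E\cap Q^{r/2}$ has area at least $\theta_Qr^2/32$. The sets $Q^{r/2}$ have bounded overlap, so $E$ has area $\gtrsim r^2$. □

## 6 Conclusion and further work

For $0<s<2$, $s\ne1$, the local convex hull attains the rate $\rho_n(s)^s$ exactly on the supports with $D(r)=O(r^s)$. It gains a power of $n$ over the union of balls exactly when this holds for some $s>1$.

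At $s=1$ and $s=2$ the condition is still necessary, and Theorems 1 and 2 show that it is sufficient up to a factor $n^{o(1)}$. We have not determined the exact loss at these two exponents.

Our converse uses the supremum over densities that have no upper bound. A characterization for the uniform density alone would need a defect that discounts parts of $S$ of very small mass. Densities that vanish at the boundary, which are treated under rolling conditions in [Aar14], are not covered here.

## A Appendix: proof of Lemma 6

Let $\gamma$ be the gauge of $P$. It is convex, positively homogeneous and $1$-Lipschitz. Put
$$\delta(x,z)=\gamma(x+z)+\gamma(x-z)-2\gamma(x),\qquad m(x,\eta)=\max_{\|z\|\le\eta}\delta(x,z).$$
The function $\delta(x,\cdot)$ is convex and non-negative. Its value at $z$ is at most its mean over $\mathcal B(z,\eta)$. So $m(x,\eta)$ is at most $2^d$ times its mean over $\mathcal B(0,2\eta)$. We integrate in $x$ against a fixed smooth cutoff equal to $1$ on $\mathcal B(0,14\sqrt d)$, and move the second difference onto the cutoff. This gives
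$$\int_{2P}m(x,\eta)\,dx\lesssim\eta^2\qquad(\eta\le2).\tag{13}$$

Let $\eta=\sqrt h$. If $\gamma(x)\le1/2$, any $\nu$ works. Otherwise let $p$ be a subgradient of $\gamma$ at $x$, so that $0<\|p\|\le1$. From $\gamma(x-z)\ge\gamma(x)-\langle p,z\rangle$ we get
$$\gamma(x+z)\le\gamma(x)+\langle p,z\rangle+m(x,\eta)\qquad(\|z\|\le\eta).$$
So $\nu=p/\|p\|$ works unless $1-\gamma(x)<h+m(x,\eta)$.

Write $x=\lambda\xi$ with $\xi\in\partial P$ and $\lambda\in[1/2,1]$. For $\lambda'\in[1,2]$, homogeneity gives
$$m(\lambda\xi,\eta)=\frac{\lambda}{\lambda'}\,m\Big(\lambda'\xi,\frac{\lambda'\eta}{\lambda}\Big)\le m(\lambda'\xi,4\eta).$$
The exceptional points therefore satisfy
$$1-\lambda<h+\int_1^2m(\lambda'\xi,4\eta)\,d\lambda'.$$
In these coordinates $dx=\lambda^{d-1}d\lambda\,d\sigma(\xi)$, where $\sigma$ has total mass $d|P|$. So the exceptional set has measure at most $d|P|h+\int_{2P}m(x,4\eta)\,dx$. By (13), this is $\lesssim h$. □
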